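# Optimal On-Line Learning for Path Experts with Counting-Based Rational Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line learning with path experts when the loss is the negative logarithm of a counting kernel, such as an $n$-gram kernel. We give a new algorithm, *Rational Component Hedge* (RCH), with regret $O(\sqrt{\kappa L_{\min}\log m}+\kappa\log m)$. Here $L_{\min}$ is the loss of the best expert, $m$ is the number of contexts available at one position of a path, and $1/\kappa$ is a lower bound on the normalized similarity. For fixed $\kappa$ and $m$, the bound depends neither on the length of the paths nor on their number. We prove that its worst-case order is minimax optimal, and that the known extensions of Follow-the-Perturbed-Leader and Randomized Weighted Majority can be polynomially worse under every tuning. For fixed $\kappa$ and $\varepsilon$, RCH reaches average regret $\varepsilon$ in polynomial time. Under Gap-ETH, an exponential dependence on $1/\varepsilon$ is necessary.

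**Keywords:** on-line learning, path experts, non-additive losses, rational kernels, minimax regret

## 1. Introduction

In on-line learning with expert advice, a learner repeatedly selects one of $N$ experts and is compared with the best of them in hindsight. The two classical algorithms, Randomized Weighted Majority (RWM) (Littlestone and Warmuth, 1994) and Follow-the-Perturbed-Leader (FPL) (Kalai and Vempala, 2005), have regret $O(\sqrt{T\log N})$ after $T$ rounds for bounded losses.

In structured prediction, the experts are the paths of an automaton, and $\log N$ typically grows linearly with their length $K$. When the loss is an average of edge losses, RWM can be run efficiently (Takimoto and Warmuth, 2003), but it can lose a factor of $\sqrt K$ (Audibert et al., 2014). The Component Hedge algorithm of Koolen, Warmuth, and Kivinen (2010) removes that factor by keeping only the marginal probabilities of the edges. For a non-additive loss, however, these marginals do not determine the expected loss.

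Cortes, Kuznetsov, Mohri, and Warmuth (2015) introduced the non-additive *rational losses* $-\log\mathcal U$, where $\mathcal U$ is a rational kernel (Cortes et al., 2004). Their principal examples are counting kernels, which underlie the BLEU score. For their extension FPRL of FPL, their Theorem 2 states the regret bound

$$4\sqrt{DAL_{\min}(1+\log n)}+16DA(1+\log n), \tag{1}$$

where $n$ is the number of transitions, $D$ the $\ell_1$-diameter of the set of paths, and $A$ a norm of the loss vectors. For their extension RRWM of RWM, the bound is $2M\sqrt{T\log N}$, where $M$ bounds the loss. Both $D$ and $\log N$ are typically of order at least $K$. For counting kernels, they bound polynomially the cost of building the loss automaton of a single round. The algorithms compose $t$ such automata by round $t$, so the resulting bound on the time per round is exponential in $t$.

Later work did not determine the optimal regret. Cortes et al. (2019) showed that a counting kernel $\mathcal U$ is additive on a context-dependent automaton, and applied Component Hedge to the gain $\mathcal U$. They also state that the regret for $-\log\mathcal U$ is bounded by the regret for $\mathcal U$, but this transfer fails in general (Section 3.3). Perturbation algorithms for general losses (Syrgkanis et al., 2016; Dudík et al., 2020; Wang et al., 2022) have bounds that grow at least as $\sqrt{\log N}$. The contraction inequality of Rakhlin, Sridharan, and Tewari (2015) implies, in our notation, a minimax regret of $O(\kappa\sqrt{T\log m}\,\log^{3/2}T)$, without providing an algorithm.

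This paper determines the worst-case regret for counting-based rational losses. Our algorithm, *Rational Component Hedge* (RCH), has regret at most

$$84\sqrt{\kappa\min(L_{\min},T)\log m}+72\,\kappa\log m$$

(Section 4.2). For example, when $p$ systems are combined at each of $K$ positions under a $k$-gram loss with constant $\kappa$, the guarantee improves from $O(\sqrt{TK\log p})$ to $O(\sqrt{Tk\log p})$. A second tuning has only logarithmic dependence on $\kappa$, provided that the comparator has good similarity. We bound the entire running time of the algorithm (Section 4.3). We then prove a matching regret lower bound, show that neither FPRL nor RRWM attains it, and show that the running time cannot be made fully polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section 5).

The main idea is to expand the logarithm into a series whose $i$th term is additive over $i$-tuples of transitions, and to run Component Hedge at all orders jointly, with one learning rate per order. Several ingredients come from earlier work. The context-dependent automaton is due to Cortes et al. (2019). Our relaxation is in the spirit of Sherali and Adams (1990), and regularized learning over a relaxation appears in Christiano (2014). Scale-dependent learning rates are familiar from chaining (Gaillard and Gerchinovitz, 2015).

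We first specify the learning scenario (Section 2) and the losses (Section 3).

## 2. Learning scenario

Let $\mathcal A$ be an acyclic automaton with one initial state and $n$ transitions, in which every state lies on an accepting path. Its $N$ accepting paths are the *path experts*, and $K$ is the length of the longest one. The *full automaton* consists of $K$ consecutive positions with $p$ parallel transitions each. It models an ensemble of $p$ structured predictors (Cortes et al., 2014).

At round $t\in[1,T]$, each transition receives as its label a symbol of an alphabet $\Sigma$ or the empty string. Expert $\xi$ predicts the concatenation $\xi(t)$ of its labels. As in FPRL and RRWM, the learner draws a path expert $\xi_t$ and follows its prediction. The target $y_t\in\Sigma^*$ is then revealed. The sequence of labels and targets is arbitrary and fixed in advance. For a loss function $L$, the regret is

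$$R_T=\sum_{t=1}^T L(y_t,\xi_t(t))-\min_\xi\sum_{t=1}^T L(y_t,\xi(t)).$$

Logarithms are natural unless a base is shown, and $\mathrm{KL}$ denotes relative entropy.

## 3. Counting-based rational losses

### 3.1. Definition

Let $Z$ be a regular set of non-empty patterns, and let $|x|_z$ be the number of occurrences of $z$ in $x$. The counting kernel and its rational loss are

$$\mathcal U(y,x)=\sum_{z\in Z}|y|_z\,|x|_z,\qquad L_{\mathcal U}(y,x)=-\log\mathcal U(y,x).$$

Let $k$ be such that every occurrence of a pattern in a prediction is spelled by at most $k$ consecutive transitions. The choice $k=K$ is always valid. In the absence of empty labels, the length of the longest pattern is also valid. The $k$-gram kernel is the case $Z=\Sigma^k$.

### 3.2. Context-dependent automaton

We use a layered version of the construction of Cortes et al. (2019). Add to $\mathcal A$ a sink with an unlabeled loop, and an unlabeled transition from each final state to the sink. Use these to pad every path expert to length $K$.

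After $j$ steps of a padded path, record $j$, the current state, and the last $\min(j,k-1)$ transitions. These records are the states at level $j$ of an automaton $\mathcal C$. The transitions of $\mathcal C$ from level $j-1$ to level $j$ form *layer* $j$. They correspond to the windows of $\min(j,k)$ transitions ending at step $j$ of a padded path. The paths of $\mathcal C$ from level $0$ to level $K$ are in bijection with the path experts, and we identify the two.

Let $E$ be the set of transitions of $\mathcal C$, and let $m\ge2$ be an upper bound on the size of a layer. A layer has at most $\min\{N,(2n+2)^k\}$ transitions. For the full automaton we can take $m=p^k$.

Charge each occurrence of a pattern $z$, with weight $|y_t|_z$, to the step at which it ends. The total charge of a step is determined by its window, and we call it the *gain* of the corresponding transition of $\mathcal C$. Then $\mathcal U(y_t,\xi(t))$ is the sum of the gains along $\xi$.

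### 3.3. Normalization

Let $B$ be an upper bound on the gains, and let $g_t(e)\in[0,1]$ be the gain of $e$ at round $t$ divided by $B$. Define the normalized similarity and loss by

$$\mu_t(\xi)=\frac1K\sum_{e\in\xi}g_t(e),\qquad \ell_t(\xi)=-\log\mu_t(\xi)=L_{\mathcal U}(y_t,\xi(t))+\log(KB).$$

The shift makes the loss non-negative and leaves the regret unchanged. We write $L_{\min}=\min_\xi\sum_t\ell_t(\xi)$. As in the earlier guarantees, the loss must be bounded. We assume that, for a known $\kappa\ge1$,

$$\mu_t(\xi)\ge1/\kappa\quad\text{for all }t,\xi,\qquad\text{that is,}\qquad \ell_t(\xi)\le M:=\log\kappa. \tag{2}$$

If the kernel never vanishes, then $\kappa=KB$ is valid. If every prediction earns a constant fraction of $KB$, then $\kappa$ is a constant. The smoothed kernel $\mathcal U+c$ is covered by adding $c/K$ to every gain.

Small regret for $\mathcal U$ does not imply small regret for $-\log\mathcal U$. Suppose that one expert has similarity $1$ or $9$ according to independent fair coins, and that a second always has similarity $4$. A learner with sublinear regret for $\mathcal U$ follows the first expert in all but $o(T)$ rounds in expectation. Its expected regret for $-\log\mathcal U$ is then at least $T\log(4/3)-o(T)$. Our problem also differs from portfolio selection (Cover, 1991), where the learner is charged for the logarithm of the expected similarity. Here it is charged for the expected logarithm.

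## 4. Rational Component Hedge (RCH) algorithm

### 4.1. Description

Let $e_1,e_2,\ldots$ be drawn independently and uniformly from the $K$ transitions of $\xi$. Then

$$\ell_t(\xi)=\sum_{i\ge1}\frac{(1-\mu_t(\xi))^i}{i}=\sum_{i\ge1}\frac1i\,\mathbb E\Big[\prod_{r=1}^i(1-g_t(e_r))\Big]. \tag{3}$$

The $i$th term is linear in the law of $(e_1,\ldots,e_i)$. The relative entropy of that law with respect to the uniform law on $E^i$ is at most $i\log m$, whatever the value of $K$. RCH maintains a distribution over $d$-tuples of transitions, where the integer $d\ge1$ is a parameter, together with enough information to sample a path.

Let $s=\lceil(1+4M)d\rceil$, and *mark* the layers $\lceil jK/s\rceil$ for $j\in[1,s]$. Every run of consecutive unmarked layers has length at most $K/s$. The *skeleton* of a path is the list of its transitions in the marked layers. The set $\mathcal S$ of skeletons has size at most $m^s$.

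Let $\mathcal Q$ be the polytope of distributions $q$ of $(\sigma,e_1,\ldots,e_d)\in\mathcal S\times E^d$ with the following properties:

1. $q$ is invariant under permutations of $e_1,\ldots,e_d$.
2. For each $\sigma$, the function $e\mapsto q(\sigma,e_1=e)$ satisfies flow conservation at all states of levels $1,\ldots,K-1$. It vanishes on the transitions of marked layers that are not in $\sigma$.

For a path expert $\xi$, let $q_\xi$ be the law of its skeleton together with $d$ independent uniform transitions of $\xi$. Then $q_\xi\in\mathcal Q$.

Flow conservation gives every layer the same mass. Hence $f_\sigma(e)=K\,q(e_1=e\mid\sigma)$ is a unit flow whenever $q(\sigma)>0$. The procedure $\mathrm{SAMPLE}(q)$ draws $\sigma$ from $q$ and then walks from the initial state, choosing each outgoing transition with probability proportional to $f_\sigma$. Given $\sigma$, the resulting path uses each transition $e$ with probability $f_\sigma(e)$, and has skeleton $\sigma$.

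For $i\in[1,d]$, define the linear function $\phi_{t,i}$ and the coefficient $a_i$ by

$$\phi_{t,i}(q)=\mathbb E_q\Big[\prod_{r=1}^i(1-g_t(e_r))\Big],\qquad a_i=\frac1i+\frac6d+\Lambda\,1_{i=d},$$

where $\Lambda=2M$ if $d<\kappa$ and $\Lambda=0$ otherwise. The next proposition shows that this increase over the coefficients of (3) pays for the truncation, the relaxation, and the sampling. It is proved in Appendix A.

**Proposition 1** *For any $q\in\mathcal Q$ and any round $t$, the path $\xi=\mathrm{SAMPLE}(q)$ satisfies*

$$\mathbb E[\ell_t(\xi)]\le\sum_{i=1}^d a_i\,\phi_{t,i}(q).$$

Let $q^{(i)}$ be the law of $(e_1,\ldots,e_i)$ under $q$, and let $\mathsf u_i$ be the uniform law on $E^i$. Given learning rates $\eta_1,\ldots,\eta_d\in(0,1/2]$, define the convex objective

$$F_t(q)=\sum_{i=1}^d a_i\Big[\frac{\mathrm{KL}(q^{(i)}\|\mathsf u_i)}{\eta_i}+(1+\eta_i)\sum_{\tau=1}^t\phi_{\tau,i}(q)\Big].$$

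```
RCH(T, d, η_1, ..., η_d)
1  for t ← 1 to T do
2      q_t ← a minimizer of F_{t-1} over Q
3      ξ_t ← SAMPLE(q_t)
4      PREDICT(ξ_t(t))
5      y_t ← RECEIVE()
6      compute the gains g_t and update F_{t-1} to F_t
```

Figure 1: Pseudocode of RCH.

### 4.2. Regret guarantees

The following is our main result. Its proof is in Appendix A.

**Theorem 2** *The following bounds hold for any sequence satisfying (2).*

*(a) If $d\ge\kappa$ and $\eta_i=\min\big\{\frac12,\frac{\sqrt{i\kappa}}{d}(1+\frac i\kappa)\big\}$, then*

$$\mathbb E[R_T(\mathrm{RCH})]\le36\,d\log m+\frac{48\,\kappa\min(L_{\min},T)}{d}.$$

*In particular, for any $\bar L\ge\min(L_{\min},T)$, the choice $d=\big\lceil\kappa+\sqrt{\kappa\bar L/\log m}\,\big\rceil$ gives*

$$\mathbb E[R_T(\mathrm{RCH})]\le84\sqrt{\kappa\bar L\log m}+72\,\kappa\log m. \tag{4}$$

*(b) If $d\ge1$ and $\eta_i=\min\big\{\frac12,\frac id(1+\frac i\kappa)\big\}$, then for every path expert $\xi$,*

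$$\sum_{t=1}^T\mathbb E[\ell_t(\xi_t)]-\sum_{t=1}^T\ell_t(\xi)\le28(1+M)\Big(d\log m+\frac{V(\xi)}d\Big),\qquad V(\xi)=\sum_{t=1}^T\Big(\frac1{\mu_t(\xi)}-1\Big).$$

Bound (4) has the form of (1), with $\kappa\log m$ in place of $DA(1+\log n)$. Like (1), its small-loss version requires tuning, while $\bar L=T$ is always available.

To compare the two bounds, recall that $A=\max_t\|R^\dagger\ell_t\|_1$, where $R$ is the path-transition incidence matrix of $\mathcal A$. On the full automaton, $D=2K$. Moreover, $A$ is at least the average of $\ell_t$ over the experts: the projection $RR^\dagger\ell_t$ has the same average as $\ell_t$, and its entries are at most $A$. Thus, when the losses are of constant order, (4) improves on (1) by a factor of order at least $\sqrt{K/k}$.

Even for $\kappa=K$, with $k$ fixed, (4) saves a factor of order $\log K$ over the bound $2M\sqrt{T\log N}$ of RRWM on the full automaton. For still larger $\kappa$, part (a) can be weaker than that bound. Part (b) is intended for problems in which some experts are very poor. If the best expert satisfies $V(\xi)=O(T)$, it gives regret $O((1+\log\kappa)\sqrt{T\log m})$ for $T\ge\log m$.

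### 4.3. Running-time complexity

We take the gains $g_t$ as the input of round $t$. They are obtained from $y_t$ and the labels by pattern matching in each window.

**Theorem 3** *At the cost of adding $1$ to the bounds of Theorem 2, RCH can be run in time per round polynomial in $K^dm^{(1+M)d}$ and $\log T$. The same bounds can also be achieved in time per round polynomial in $2^KN$, $d$, $M$, and $\log T$.*

**Proof** The polytope $\mathcal Q$ has at most $m^s(Km)^d$ variables. Its number of constraints is polynomial in this quantity, since symmetry need only be imposed for adjacent transpositions. The linear part of $F_t$ is stored as a single vector. The ellipsoid method therefore finds $\hat q\in\mathcal Q$ with $F_{t-1}(\hat q)\le F_{t-1}(q_t)+\delta$ in time polynomial in this size and $\log(T/\delta)$ (Grötschel et al., 1988).

Since $a_i/\eta_i\ge1/d$, inequality (6) of Appendix A gives $\mathrm{KL}(\hat q^{(i)}\|q_t^{(i)})\le\delta d$ for each $i$. By Pinsker's inequality, using $\hat q$ instead of $q_t$ increases the bound of Proposition 1 by at most

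$$\sqrt{\delta d}\,\sum_i a_i\le\sqrt{\delta d}\,(7d+2M).$$

We choose $\delta$ so that this is at most $1/T$.

For the second claim, minimize over the convex hull of the $q_\xi$, which Lemma 8 permits. A point of this hull is given by a distribution over the $N$ experts, and

$$q^{(i)}(e_1,\ldots,e_i)=K^{-i}\Pr[\{e_1,\ldots,e_i\}\subseteq\xi].$$

Group the tuples by their underlying set. Each relative entropy becomes a sum of at most $2^KN$ terms, whose multiplicities are numbers of surjections. The same method then applies. ■

For $\varepsilon\in(0,1]$ and $d=\lceil48\kappa/\varepsilon\rceil$, RCH thus has regret $\varepsilon T+O(\kappa\varepsilon^{-1}\log m)$. Its time per round is $(Km)^{O(\kappa(1+M)/\varepsilon)}$ up to a polylogarithmic factor in $T$, which is polynomial for fixed $\kappa$ and $\varepsilon$. The tuning that gives (4) does not run in polynomial time. Section 5.3 shows that this is unavoidable.

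## 5. Lower bounds

The proofs for this section are in Appendix B.

### 5.1. Minimax regret

**Theorem 4** *Let $p\ge2$ be a power of two, and let $r\ge2$ and $h,u,\tau\ge1$ be integers. Consider the full automaton with $K=h(ru+2)$ positions and the $k$-gram kernel with $k=2h-1$. Let $m=p^k$, $\kappa=r+2$, and $T=\tau rh\log_2p$. For every learner, there is a sequence satisfying (2) on which*

$$\mathbb E[R_T]\ge\tfrac1{12}\sqrt{\kappa T\log m}.$$

Thus (4) with $\bar L=T$ is optimal up to a constant, simultaneously in $\kappa$, $T$, $k$, and $p$. Taking $k$ proportional to $K$ also shows that a bound independent of $K$ cannot hold for all rational losses, even for constant $\kappa$.

### 5.2. Regret of FPRL and RRWM

With parameter $\eta>0$, RRWM draws an expert with probability proportional to $\exp(-\eta\sum_{\tau<t}\ell_\tau(\xi))$. FPRL minimizes the cumulative loss after adding independent Laplace noise of scale $1/\eta$ to each transition. The next result shows that no sharper analysis of these algorithms can give (4). It adapts to rational losses the idea behind the lower bound of Audibert et al. (2014) for exponential weights.

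**Theorem 5** *There is a constant $c>0$ with the following property. For every even $K$ and every $T$ divisible by $4$, there is a unigram instance with $\kappa=m=2$ on which, for all $\eta>0$,*

$$\mathbb E[R_T(\mathrm{RRWM})]\ge c\min\{T,\sqrt{KT}\},\qquad\mathbb E[R_T(\mathrm{FPRL})]\ge c\min\{T,K^{1/4}\sqrt T\}.$$

On the same instance, RCH has regret $O(\sqrt T)$.

### 5.3. Computational hardness

We use the following fact. There are constants $\Delta$ and $\delta>0$ such that it is NP-hard, in a graph with $v$ vertices and degree at most $\Delta$, to find a cut within $\delta v$ of the maximum (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The reductions from gap 3-SAT have linear size. Hence a randomized algorithm for this task with running time $2^{o(v)}$ would refute Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). This is the hypothesis that, for some constant gap, gap 3-SAT has no randomized algorithm subexponential in the number of clauses.

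**Theorem 6** *Suppose that a learner, given $\varepsilon>0$, guarantees $\mathbb E[R_T]\le\varepsilon T$ at a horizon $T$ polynomial in $K/\varepsilon$, for the unigram kernel on the full automaton with $p=2$ and $\kappa=4$. If its time per round is polynomial in $K/\varepsilon$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If its time per round is $2^{o(1/\varepsilon)}\mathrm{poly}(K)$, then Gap-ETH is false.*

RCH meets this guarantee in time $K^{O(1/\varepsilon)}$ per round.

## 6. Conclusion

For counting-based rational losses, the worst-case regret with path experts is of order $\sqrt{\kappa T\log m}$. It is attained, together with a small-loss bound, by running Component Hedge on tuples of transitions of all orders up to $d$. The same algorithm is a polynomial-time approximation scheme for the average regret when $\kappa$ is fixed. Our argument relies on the expansion (3) and does not cover tropical losses. We do not know whether a comparable improvement over RWM holds for the edit-distance.

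## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

P. Christiano. Online local learning via semidefinite programming. In *Proceedings of STOC*, 2014.

C. Cortes, P. Haffner, and M. Mohri. Rational kernels: Theory and algorithms. *JMLR*, 5, 2004.

C. Cortes, V. Kuznetsov, and M. Mohri. Ensemble methods for structured prediction. In *Proceedings of ICML*, 2014.

C. Cortes, V. Kuznetsov, M. Mohri, and M. K. Warmuth. On-line learning algorithms for path experts with non-additive losses. In *Proceedings of COLT*, 2015.

C. Cortes, V. Kuznetsov, M. Mohri, H. Rahmanian, and M. K. Warmuth. Online non-additive path learning under full and partial information. In *Proceedings of ALT*, 2019.

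T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, TR16-128, 2016.

M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis, and J. Wortman Vaughan. Oracle-efficient online learning and auction design. *Journal of the ACM*, 67(5), 2020.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *Proceedings of COLT*, 2015.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

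W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. In *Proceedings of COLT*, 2010.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 16, 2015.

H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3), 1990.

V. Syrgkanis, A. Krishnamurthy, and R. E. Schapire. Efficient algorithms for adversarial contextual learning. In *Proceedings of ICML*, 2016.

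S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *JMLR*, 4, 2003.

G. Wang, Z. Hu, V. Muthukumar, and J. Abernethy. Adaptive oracle-efficient online learning. In *Proceedings of NeurIPS*, 2022.

## Appendix A. RCH proofs

**Lemma 7** *Let $b_1,\ldots,b_d$ be exchangeable $\{0,1\}$-valued random variables with mean $\mu$, and let $\pi_i=\Pr[b_1=\cdots=b_i=0]$. Then*

$$\sum_{i=1}^d\pi_i\ge\frac{d(1-\mu)}{d\mu+1},\qquad\sum_{i=1}^d\frac{\pi_i}{i}\ge\log\frac{d+1}{d\mu+1},\qquad\pi_d\ge1-d\mu.$$

**Proof** Let $X=\sum_rb_r$. Given $X=x$, all arrangements of the bits are equally likely. Hence $\pi_i=\mathbb E[\beta_i(X)]$, where $\beta_i(x)=\binom{d-x}{i}/\binom di$.

The sum $\sum_i\beta_i(x)$ is the expected number of leading zeros. The $d-x$ zeros fall symmetrically into the $x+1$ gaps delimited by the ones, so

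$$\sum_{i=1}^d\beta_i(x)=\frac{d-x}{x+1}.$$

For $x<d$ we have $\beta_i(x)-\beta_i(x+1)=\frac{i}{d-x}\beta_i(x)$. Thus $\psi(x)=\sum_i\beta_i(x)/i$ satisfies $\psi(x)-\psi(x+1)=1/(x+1)$ and $\psi(d)=0$. It follows that

$$\psi(x)=\sum_{j=x+1}^d\frac1j\ge\log\frac{d+1}{x+1}.$$

Both $\frac{d-x}{x+1}$ and $\log\frac{d+1}{x+1}$ are convex in $x$, and $\mathbb E[X]=d\mu$. Jensen's inequality gives the first two claims. The third is Markov's inequality. ■

**Proof of Proposition 1** It suffices to prove the inequality conditionally on each skeleton $\sigma$. All expectations below are conditional on $\sigma$. Let

$$\mu=\mathbb E[\mu_t(\xi)]=\frac1K\sum_e f_\sigma(e)g_t(e)=\mathbb E_q[g_t(e_1)],\qquad\rho=\frac{1-\mu}{\mu}.$$

By (2), $\mu\in[1/\kappa,1]$.

We first bound the loss of the sampled path. Partition the layers into single marked layers and maximal runs of unmarked layers. Write $\mu_t(\xi)=\sum_jw_jY_j$, where $w_j$ is the fraction of the layers in part $j$ and $Y_j\in[0,1]$ is the average of $g_t$ along $\xi$ in that part.

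The walk is a Markov chain whose marked transitions are fixed. Hence the $Y_j$ are independent, and those of the marked parts are constant. The other parts have $w_j\le1/s$. By concavity of $y(1-y)$,

$$\mathrm{Var}[\mu_t(\xi)]\le\frac1s\sum_jw_j\,\mathbb E[Y_j](1-\mathbb E[Y_j])\le\frac{\mu(1-\mu)}s.$$

Let $x=\mu_t(\xi)/\mu-1$, so that $\mathbb E[x]=0$ and $\mathbb E[x^2]\le\rho/s$. If $x\ge-1/2$, then $-\log(1+x)\le-x+x^2$. If $x<-1/2$, then (2) gives $-\log(1+x)\le M\le-x+4Mx^2$. In both cases $-\log(1+x)\le-x+(1+4M)x^2$. Therefore

$$\mathbb E[\ell_t(\xi)]\le-\log\mu+\frac{(1+4M)\rho}{s}\le-\log\mu+\frac\rho d. \tag{5}$$

We next bound the right-hand side of the proposition from below. Draw $(e_1,\ldots,e_d)$ from $q$ given $\sigma$, and then draw independent bits $b_r$ with means $g_t(e_r)$. These bits are exchangeable with mean $\mu$, and $\pi_i=\mathbb E_q[\prod_{r\le i}(1-g_t(e_r))]$. We must show that $\mathbb E[\ell_t(\xi)]\le\sum_ia_i\pi_i$.

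Suppose that $d\mu\ge1/2$. Then $d\mu+1\le3d\mu$, so Lemma 7 gives $\sum_i\pi_i\ge\rho/3$. It also gives

$$\sum_{i=1}^d\frac{\pi_i}i\ge\log\frac{d+1}{d\mu+1}=-\log\mu-\log\Big(1+\frac{\rho}{d+1}\Big)\ge-\log\mu-\frac\rho d.$$

Hence $\sum_ia_i\pi_i\ge-\log\mu-\rho/d+2\rho/d$, and (5) completes this case.

Suppose that $d\mu<1/2$. Then $d<\kappa$, so $\Lambda=2M$. Lemma 7 gives $\pi_d>1/2$, and therefore $\sum_ia_i\pi_i\ge M\ge\mathbb E[\ell_t(\xi)]$. ■

The next lemma applies the potential argument for Hedge (Freund and Schapire, 1997) to all orders at once.

**Lemma 8** *Let $\mathcal Q'\subseteq\mathcal Q$ be a closed convex set containing every $q_\xi$, and let $q_t$ minimize $F_{t-1}$ over $\mathcal Q'$. For any path expert $\xi$, with $P_i=\sum_{t=1}^T(1-\mu_t(\xi))^i$,*

$$\sum_{t=1}^T\sum_{i=1}^da_i\phi_{t,i}(q_t)\le\sum_{i=1}^da_i\Big[\frac{i\log m}{\eta_i}+(1+\eta_i)P_i\Big].$$

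**Proof** Let $c_i=a_i/\eta_i$. We first show that, for every $q\in\mathcal Q'$,

$$F_{t-1}(q)\ge F_{t-1}(q_t)+\sum_ic_i\,\mathrm{KL}(q^{(i)}\|q_t^{(i)}). \tag{6}$$

For $\theta\in(0,1)$, let $\bar q=(1-\theta)q_t+\theta q$. Expanding the relative entropies gives

$$(1-\theta)F_{t-1}(q_t)+\theta F_{t-1}(q)-F_{t-1}(\bar q)=\sum_ic_i\Big[(1-\theta)\mathrm{KL}(q_t^{(i)}\|\bar q^{(i)})+\theta\,\mathrm{KL}(q^{(i)}\|\bar q^{(i)})\Big].$$

By minimality of $q_t$, the left-hand side is at most $\theta(F_{t-1}(q)-F_{t-1}(q_t))$. Drop the first term in the brackets, divide by $\theta$, and let $\theta\to0$. Lower semicontinuity of relative entropy gives (6).

Now let $\lambda_i=\eta_i(1+\eta_i)$. Since $\eta_i\le1/2$, we have $e^{-\lambda_i}\le1-\eta_i$. By convexity, $e^{-\lambda_iz}\le1-\eta_iz$ for $z\in[0,1]$. Apply this to $z=\prod_{r\le i}(1-g_t(e_r))$. The Gibbs variational inequality gives

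$$\mathrm{KL}(q^{(i)}\|q_t^{(i)})+\lambda_i\phi_{t,i}(q)\ge-\log\mathbb E_{q_t}[e^{-\lambda_iz}]\ge\eta_i\,\phi_{t,i}(q_t).$$

Since $F_t=F_{t-1}+\sum_ic_i\lambda_i\phi_{t,i}$, combining this with (6) at $q=q_{t+1}$ yields

$$F_t(q_{t+1})\ge F_{t-1}(q_t)+\sum_ia_i\phi_{t,i}(q_t).$$

Sum over $t$, and use $F_0\ge0$ and $F_T(q_{T+1})\le F_T(q_\xi)$. The claim follows because $\mathrm{KL}(q_\xi^{(i)}\|\mathsf u_i)=i\log(|E|/K)\le i\log m$ and $\phi_{t,i}(q_\xi)=(1-\mu_t(\xi))^i$. ■

**Proof of Theorem 2** Fix a path expert $\xi$. Write $V=V(\xi)$ and $R(\xi)=\sum_t\mathbb E[\ell_t(\xi_t)]-\sum_t\ell_t(\xi)$. By (3) and the geometric series,

$$\sum_{i\ge1}\frac{P_i}i=\sum_t\ell_t(\xi),\qquad\sum_{i\ge1}P_i=V.$$

The sequence $P_i$ is non-increasing, so $P_d\le V/d$. Also, $1/i+6/d\le7/i$ for $i\le d$. Proposition 1 and Lemma 8 therefore give

$$R(\xi)\le7\log m\sum_{i=1}^d\frac1{\eta_i}+7\sum_{i=1}^d\frac{\eta_iP_i}{i}+\frac{6V}d+\Lambda\Big(\frac{d\log m}{\eta_d}+\frac{3V}{2d}\Big). \tag{7}$$

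*Part (a).* Here $\Lambda=0$. Let $\xi$ be the best expert. Then $P_1\le\min(L_{\min},T)$. By (2), $V\le\kappa P_1$ and $P_i\le(1-1/\kappa)^{i-1}P_1$. Comparison with an integral gives

$$\sum_{i=1}^d\frac1{\eta_i}\le2d+\sum_{i\ge1}\frac{d}{\sqrt{i\kappa}\,(1+i/\kappa)}\le2d+d\int_0^\infty\frac{\mathrm dx}{\sqrt x\,(1+x)}=(2+\pi)d.$$

Next, $d\eta_i/i\le\sqrt{\kappa/i}\,(1+i/\kappa)$. This is at most $2\sqrt{\kappa/i}$ for $i\le\kappa$, and at most $2i/\kappa$ for $i>\kappa$. Hence

$$\sum_{i=1}^d\frac{\eta_iP_i}i\le\frac{P_1}d\Big[\sum_{i\le\kappa}2\sqrt{\frac\kappa i}+\frac2\kappa\sum_{i\ge1}i\Big(1-\frac1\kappa\Big)^{i-1}\Big]\le\frac{P_1}{d}(4\kappa+2\kappa).$$

Since $7(2+\pi)<36$, inequality (7) gives $R(\xi)\le36\,d\log m+48\,\kappa P_1/d$. The stated choice of $d$ lies between $\sqrt{\kappa\bar L/\log m}$ and $2\kappa+\sqrt{\kappa\bar L/\log m}$, which gives (4).

*Part (b).* We have

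$$\sum_{i\ge1}\frac{\kappa}{i(i+\kappa)}\le1+\int_1^\infty\frac{\kappa\,\mathrm dx}{x(x+\kappa)}=1+\log(1+\kappa)\le2+M,$$

so $\sum_{i\le d}1/\eta_i\le(4+M)d$. Writing $\mu_t=\mu_t(\xi)$ and using $\kappa\mu_t\ge1$,

$$\sum_{i=1}^d\frac{\eta_iP_i}i\le\frac1d\sum_{t=1}^T\Big[\frac{1-\mu_t}{\mu_t}+\frac{1-\mu_t}{\kappa\mu_t^2}\Big]\le\frac{2V}d.$$

Finally, $\eta_d=1/2$ and $\Lambda\le2M$. Inequality (7) gives $R(\xi)\le(28+11M)\,d\log m+(20+3M)V/d$, which implies the claim. ■

## Appendix B. Lower bound proofs

In all three constructions, the transitions of $\mathcal A$ have distinct labels that do not change with $t$. The labels therefore reveal nothing about the target. For the $k$-gram kernel, we can assign any gains in $\{0,1\}$ to the windows of $k$ transitions. To do so, let $y_t$ list once each $k$-gram that should have gain $1$, with a fresh symbol as separator. We take $B=1$.

**Proof of Theorem 4** Divide the positions into $ru+2$ consecutive blocks of length $h$, numbered from $0$. For $1\le b\le ru$, the windows containing all of block $b$ are those ending at positions $(b+1)h,\ldots,(b+2)h-1$. These sets of $h$ end positions are disjoint for distinct blocks. Hence, for arbitrary $\{0,1\}$-valued functions $\chi_b$ of the choices made in block $b$, we can realize $\mathcal U=h\sum_{b=1}^{ru}\chi_b$.

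Encode the choices in a block by $\nu=h\log_2p$ bits. Split the blocks $1,\ldots,ru$ into $r$ groups of size $u$. For each group and each index $j\in[1,\nu]$, play $\tau$ rounds of the following kind:

- Each block $b$ of the group draws a fresh fair bit, and $\chi_b=1$ exactly when bit $j$ of the block agrees with it.
- The blocks of the next group, in cyclic order, have $\chi_b\equiv1$.
- All other blocks have $\chi_b\equiv0$.

There are $\tau r\nu=T$ rounds. In each, $\mathcal U=h(u+X)$, where $X\in[0,u]$ is the number of agreements. Thus $\mu_t\ge u/(ru+2)\ge1/\kappa$.

For any learner, $X$ is binomial with parameters $(u,1/2)$. Consider the expert that sets each bit to the majority of the $\tau$ corresponding draws, with ties resolved to $0$. For this expert, $X$ is binomial with parameters $(u,\theta)$ in every round, where

$$\theta=\frac12+\frac{\mathbb E|S_\tau|}{2\tau}\ge\frac12+\frac1{\sqrt{8\tau}}.$$

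Here $S_\tau$ is a sum of $\tau$ independent signs, and $\mathbb E|S_\tau|\ge\sqrt{\tau/2}$ (Szarek, 1976).

The function $\log(u+x)$ has slope at least $1/(2u)$ on $[0,u]$. A monotone coupling of the two binomials shows that this expert has an expected advantage of at least $1/\sqrt{32\tau}$ per round. The expected regret is therefore at least $T/\sqrt{32\tau}=\sqrt{Tr\nu/32}$. Since $r\ge\kappa/2$ and $\nu\ge\frac12\log m$, this is at least $\sqrt{\kappa T\log m/128}$. Some fixed sequence attains at least this average. ■

**Proof of Theorem 5** The automaton starts with two disjoint chains of $K/2$ transitions that end at a common state. It continues with $K/2$ positions, each having two parallel transitions, called good and bad. The sequence has two phases of $T/2$ rounds. All gains not specified below equal $1$, so $\mu_t\ge1/2$. The letter $c$ denotes positive absolute constants.

In the first phase, the first chain has zero gains in odd rounds, and the second chain has zero gains in even rounds. Every expert loses $\log2$ in each pair of rounds. In an odd round, both algorithms choose the losing chain with probability $1/2$. In an even round, they choose it with some probability $1/2+\beta$, because it leads by $\log2$. The phase contributes $(T/4)\beta\log2$ to the regret.

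For RRWM, $\beta=(1+2^{-\eta})^{-1}-1/2\ge c\min\{1,\eta\}$. For FPRL, $\beta=\Pr[0<W<\log2]$, where $W$ is a sum of $K$ independent Laplace variables of scale $1/\eta$. The law of $W$ is symmetric and unimodal, with standard deviation $\omega=\sqrt{2K}/\eta$. Chebyshev's inequality gives $\Pr[0<W<2\omega]\ge3/8$. By unimodality,

$$\beta\ge\frac38\min\Big\{1,\frac{\log2}{2\omega}\Big\}\ge c\min\Big\{1,\frac{\eta}{\sqrt K}\Big\}.$$

In the second phase, the bad transitions have zero gain. All experts start this phase with equal cumulative loss. An expert with $w\le K/2$ bad transitions loses $-\log(1-w/K)\ge w/K$ per round, and the best expert loses nothing.

After $j\le K/\eta$ rounds of this phase, changing one position changes the cumulative loss by at most $2j/K\le2/\eta$. RRWM then chooses each bad transition with probability at least $1/(1+e^2)$. FPRL chooses it whenever its noise is lower than that of the good transition by more than $2/\eta$, an event of constant probability. Thus both algorithms have expected loss at least $c$ in each of at least $\min\{T/2,K/\eta\}$ rounds.

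The total regret is therefore at least $c\min\{T,\eta T+K/\eta\}$ for RRWM, and at least $c\min\{T,\eta T/\sqrt K+K/\eta\}$ for FPRL. Minimizing over $\eta$ completes the proof. ■

**Proof of Theorem 6** Let $G$ have $v$ vertices and degree at most $\Delta$. Greedily partition its edges into $2\Delta$ matchings, some of which may be empty. Take $K=2v$. In each of the first $v$ positions, the two transitions represent the two sides for one vertex. Every expert $\xi$ thus defines a cut. Let $w(\xi)$ be the number of edges that it leaves uncut.

The rounds are independent and identically distributed. In each round, choose one of the matchings $H$ uniformly. For every edge of $H$, choose a side by a fair coin and give gain $1$ to that side at both endpoints. Also give gain $1$ to both transitions in $v-|H|$ of the last $v$ positions. All other gains are zero.

A cut edge of $H$ contributes exactly $1$ to the similarity. An uncut edge contributes $0$ or $2$ with equal probability. Hence $\mathcal U=v+S$, where $S$ is a sum of $w_H$ independent signs and $w_H\le v/2$ is the number of uncut edges of $H$. In particular, $\mathcal U\ge K/4$, so (2) holds with $\kappa=4$.

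The odd moments of $S$ vanish, $|S|\le v/2$, and $\mathbb E[S^4]\le3w_H^2$. Given $H$, the series for the logarithm yields

$$0\le\mathbb E\Big[-\log\Big(1+\frac Sv\Big)\Big]-\frac{w_H}{2v^2}\le\frac{\mathbb E[S^4]}{3v^4}\le\frac1{4v^2}.$$

Averaging over $H$, we obtain for every fixed $\xi$

$$0\le\mathbb E[\ell_t(\xi)]-\log2-\frac{w(\xi)}{4\Delta v^2}\le\frac1{4v^2}.$$

Run the learner, and return the cut $\xi_t$ for a uniformly random $t\in[1,T]$. Since $\xi_t$ is independent of $y_t$, the regret guarantee implies

$$\mathbb E[w(\xi_t)]-\min_\xi w(\xi)\le4\Delta\varepsilon v^2+\Delta.$$

Choose $\varepsilon=\delta/(16\Delta v)$. For large $v$, the right-hand side is at most $\delta v/3$. By Markov's inequality, the returned cut is within $\delta v$ of the maximum with probability at least $2/3$. The horizon is polynomial in $v$. The total running time is therefore polynomial in $v$ under the first hypothesis of the theorem, and $2^{o(v)}$ under the second. ■
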